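# Crystallization and Its Failure in MAP Sets of Gaussian and Free-Fermion Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are used to select diverse sets, and their most likely (MAP) configuration serves as the ideal of diversity. For points in space, one might expect this configuration to be a lattice. We show that the answer depends on item quality. For the Gaussian kernel $\beta e^{-|x-y|^2}$ on a large square, with $\beta$ slightly above 1, the MAP set is locally close to a triangular lattice around all but a boundary-order number of its points. For large $\beta$, on a cube of any dimension $d\ge2$, only a boundary-order number of points have a neighborhood close to any lattice. Away from the boundary, moreover, no vector shorter than $c(\log\beta)^{1/(d+3)}$ typical spacings is an approximate period of a sufficiently large patch. For the free Fermi gas on a torus of dimension $d\ge2$, with a spherical Fermi surface, the restriction on length disappears: no local limit of MAP sets has any nonzero period. The aperiodicity results come from a trace identity that holds for locally optimal sets.

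## 1 Introduction

Many tasks call for a well-spread subset of a large collection, including summarization, search, sensor placement and the design of computer experiments [1, 2]. Determinantal point processes [3] express this preference through a determinant, and applications often use the set that maximizes it. Finding this MAP set is NP-hard [4]. Gillenwater, Kulesza and Taskar [5] gave an approximation algorithm based on a softmax relaxation and illustrated it on points in the plane. Further algorithms and hardness results followed [6, 7].

These results bound the value of the objective, but they do not describe the set being sought. For the Gaussian kernel in the plane, the natural guess is the triangular lattice. Maximum-determinant designs become optimal packings in the limit of weak correlation [8], and lattices minimize Gaussian pair energy at every density in dimensions 8 and 24 [9], though not in every dimension [10]. The same question arises for fermions, whose most likely configurations are called Pauli crystals [11, 12]. In this paper we prove that the guess is right at one end of the parameter range and wrong at the other.

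- For the kernel $\beta e^{-|x-y|^2}$ on $[0,T]^2$ with $\beta$ slightly above 1, all but $O(T)$ points of a MAP set have nearly perfect triangular neighborhoods (Theorem 14).
- On $[0,T]^d$ with $d\ge2$ and $\beta$ large, only $O(T^{d-1})$ points have nearly perfect lattice neighborhoods (Corollary 9). In the bulk, all periods up to a length that grows with $\beta$ are excluded (Theorem 8).
- For the spherical Fermi DPP on a torus with $d\ge2$, no local limit of MAP sets has a nonzero period (Corollary 10).

Earlier work on the shape of optimal configurations falls into two groups. The first proves crystallization for suitable few-body energies [13, 14]; see [15] for a survey. Our crystallization proof follows Theil's strategy [14] of controlling long-range terms by rigidity and uses Fejes Tóth's disc argument [16], but it must handle interactions of every order. The second group uses Landau's density method [17, 18] to show that maximum-determinant points are equidistributed [19]. We borrow its damped Lagrange functions and projection estimates, and extend them from counting points to taking the trace of a translation. It is also known that a fully periodic Riesz basis of exponentials requires a multiple tiling [20], which a ball does not admit. Our obstruction is related, but it applies to a single approximate period on a finite patch. Aperiodic ground states have been obtained before from interactions designed for the purpose [21]. Here they arise from the determinant of a standard isotropic model.

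## 2 Background

Let $\mathcal Y\subset\mathbb R^d$ be a finite or compact ground set and $L$ a positive semidefinite kernel. The DPP gives a finite set $Y\subseteq\mathcal Y$ probability, or density, proportional to $\det(L_Y)$. The *gap* of $Y$ is
$$E=\max_{Y'\subseteq\mathcal Y}\log\det(L_{Y'})-\log\det(L_Y),$$
so MAP sets have gap zero. We consider kernels
$$L(x,y)=(2\pi)^{-d}\int s(\xi)\,e^{i\xi\cdot(x-y)}\,d\xi$$
with $s\ge0$ even and integrable, and call $\beta=L(x,x)$ the *quality*. For the Gaussian kernel, deleting one of two very close points raises the determinant, so MAP sets exist by compactness. For fixed $\beta>1$ they have $\Theta(T^d)$ points in $[0,T]^d$. We always take $T\ge1$.

The *Fermi DPP* lives on the torus $\mathbb R^d/T\mathbb Z^d$. Let $\Xi=\{\xi\in\frac{2\pi}{T}\mathbb Z^d:|\xi|\le1\}$. The process has exactly $|\Xi|$ points, with density proportional to $|\det(e^{i\xi\cdot x})_{\xi\in\Xi,\,x\in Y}|^2$.

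We write $B(z,r)$ for a ball and $B_r=B(0,r)$. Two sets are *$\delta$-close* in a ball if every point of either set in that ball is within $\delta$ of the other set. A point $x\in Y$ is *$(R,\delta)$-crystalline* if $Y$ and $x+\Lambda$ are $\delta$-close in $B(x,R)$ for some lattice $\Lambda$, which may depend on $x$.

### 2.1 Local optimality

Call $Y$ *locally optimal* if $\det(L_Y)>0$ and no insertion, deletion or swap of one point more than doubles the determinant. MAP sets have this property, as does the output of local search.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $L$, with $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/s$. The *Lagrange function* $\ell_x$ is the function of least norm that equals 1 at $x$ and 0 on $Y\setminus\{x\}$. Put $\Pi F=\sum_{x\in Y}F(x)\ell_x$.

**Lemma 1.** *If $Y$ is locally optimal, then for $x\in Y$, $y\in\mathcal Y$ and $F\in\mathcal H$,*
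$$\|\ell_x\|_{\mathcal H}\le\sqrt2,\qquad|\ell_x(y)|\le\sqrt2,\qquad|F(y)-\Pi F(y)|\le\sqrt2\,\|F\|_{\mathcal H}.$$
*Every set of gap $E$ differs from a locally optimal set in at most $3E$ points.*

Proofs are given in the supplementary material after the references.

## 3 Aperiodicity

We measure the failure of a vector $a$ to be a period at $x\in Y$ by
$$m_a(x)=\min\{1,\operatorname{dist}(x+a,\,Y\setminus\{x\})\}.$$
The idea is simplest for the Fermi DPP. If $a$ were a nontrivial period, translation by $a$ would permute the Lagrange basis without fixed points, so its trace would vanish. The same trace can be computed in the Fourier basis.

**Theorem 2.** *Every MAP set $Y$ of the Fermi DPP satisfies, for every $a$,*
$$\sum_{x\in Y}m_a(x)\ \ge\ \Big|\sum_{\xi\in\Xi}\cos(\xi\cdot a)\Big|.$$

This global bound still allows a mosaic of perfect crystals with different orientations. To exclude that, and to reach the Gaussian kernel, we need a local version. In this section and its proofs, $c$, $C$ and implied constants depend only on $d$ unless stated otherwise, and $\epsilon$ is smaller than a constant depending on $d$.

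### 3.1 Spectral edge

We say that $L$ has an *$\epsilon$-edge* if
$$s(\xi)\ge\epsilon^{-2d-2}\ \text{ for }|\xi|\le1-\epsilon,\qquad\int_{|\xi|>1+\epsilon}|\xi|^2s(\xi)\,d\xi\le\epsilon^{2d+2}.\tag{1}$$

**Lemma 3.** *If $\log\beta\ge\epsilon^{-2}$, the kernel $\beta e^{-|x-y|^2}$ has an $\epsilon$-edge when lengths are measured in a unit $h=h(\beta)\sim1/(2\sqrt{\log\beta})$. A Matérn kernel of smoothness $\nu\ge\epsilon^{-2}$ has an $\epsilon$-edge, in a suitable unit, for all large $\beta$.*

### 3.2 Local trace identity

Let $r=\epsilon^{-d-3}$, fix a center $z$, and put $X=Y\cap B(z,r)$. We work in either of two settings.

- **(K)** $L$ has an $\epsilon$-edge and $Y$ is locally optimal. Every point of $B(z,r\log^2\beta)$ is within $c_0$ of $\mathcal Y$, where $c_0=c_0(d)>0$ is a small constant.
- **(F)** $Y$ is a MAP set of the Fermi DPP, extended periodically to $\mathbb R^d$, and $T\ge4r$. Here $\ell_x$ is the trigonometric Lagrange polynomial with frequencies in $\Xi$.

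Setting (K) allows finite ground sets. Let $\omega(y)=\exp\sqrt{|y-z|/r}$.

**Lemma 4.** *In either setting, $|\ell_x|+|\nabla\ell_x|\le C\omega$ on $\mathbb R^d$ for all $x\in Y$, and distinct points of $Y\cap B(u,1)$ are at least $c/\omega(u)$ apart. In (K), also $|F-\Pi F|\le C\omega\|F\|_{\mathcal H}$ on $\mathbb R^d$.*

Define $\kappa(a)=(2\pi)^{-d}\int_{|\xi|\le1}e^{i\xi\cdot a}\,d\xi$.

**Lemma 5.** *In either setting, $|X|\ge(\kappa(0)-C\epsilon)\,|B_r|$.*

**Theorem 6.** *In either setting, there are functions $g_x$, for $x\in X$, with $g_x(x)=1$, $g_x=0$ on $X\setminus\{x\}$ and $|g_x|+|\nabla g_x|\le C\epsilon^{-d/2}$, such that for all $|a|\le1/\epsilon$,*
$$\sum_{x\in X}g_x(x+a)=(\kappa(a)+O(\epsilon))\,|B_r|.\tag{2}$$

Taking $a=0$ shows that $Y$ has local density $\kappa(0)+O(\epsilon)$. The unit of length is therefore comparable to the typical spacing.

### 3.3 Excluding periods

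By Equation (2), a short period and its first few multiples must all nearly annihilate $\kappa$. This can happen for $d=1$, where $\kappa(a)=\sin(a)/(\pi a)$. It cannot happen in higher dimensions.

**Lemma 7.** *Let $d\ge2$. For every $a$ there is an integer $1\le k\le C$ with $|\kappa(ka)|\ge c(1+|a|)^{-(d+3)/2}$. If $|a|\le1$, we may take $k=1$.*

**Theorem 8.** *Let $d\ge2$ and assume (K) or (F). For every $a$ with $|a|\le c\,\epsilon^{-2/(d+3)}$, the average of $m_a$ over $Y\cap B(z,2r)$ is at least $c\,\epsilon^{1+d/2}$.*

For the Gaussian kernel, taking $\epsilon=(\log\beta)^{-1/2}$ excludes periods up to $c(\log\beta)^{1/(d+3)}$ spacings. Taking $\epsilon$ constant shows that nearly perfect lattice patches in the bulk have a bounded number of points, however large $\beta$ and $T$ are.

**Corollary 9.** *For each $d\ge2$ there are $R,\delta,\beta_1>0$ with the following property. For the kernel $\beta e^{-|x-y|^2}$ on $[0,T]^d$ with $\beta\ge\beta_1$, a set of gap $E$ has only $O(T^{d-1}+E)$ points that are $(Rh,\delta h)$-crystalline. The implied constant depends on $d$ and $\beta$.*

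A set is a *local limit* of a sequence if, for all $R,\delta>0$, it is eventually $\delta$-close in $B_R$ to the members of the sequence.

**Corollary 10.** *Let $d\ge2$, let $Y_i$ be MAP sets of the Fermi DPP with $T_i\to\infty$, extended periodically, and let $z_i$ be arbitrary. No local limit of $Y_i-z_i$ is invariant under a nonzero translation. The same holds, in units of $h(\beta_i)$, for Gaussian MAP sets with $\beta_i\to\infty$ whose ground sets contain $B(z_i,\log^3\beta_i)$.*

The shape of the spectrum matters. If $\Xi$ is replaced by a cube of frequencies, a regular grid is a MAP set by Hadamard's inequality.

## 4 Crystallization

We now take $d=2$, $\mathcal Y=[0,T]^2$ and $\beta$ close to 1. Rescale lengths so that $L(x,y)=\beta q^{|x-y|^2}$ with $q=e^{-\alpha}$. We will choose $\alpha$ so that the optimal spacing is 1. Let $\Lambda$ be the unit triangular lattice, and fix a small absolute constant $\eta>0$.

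Call $Y$ *separated* if all squared distances in $Y$ are at least $1-\eta$. A *bond* $e$ is a pair of points with squared distance $1+u_e<4/3$. A point is *regular* if it has exactly six bonds, each with $|u_e|\le\eta$. Put $\tau(x)=\sum_{e\ni x}u_e^2$ for regular $x$ and $\tau(x)=1$ otherwise. The total defect is $\Delta=\sum_x\tau(x)$.

### 4.1 Reduction to bonds

**Lemma 11.** *There is an absolute constant $C_0$ with the following property. Let $Y$ be separated, $x\in Y$ and $R\ge1$, and let $\Delta_x$ be the sum of $\tau$ over $Y\cap B(x,R+3)$. If $\theta=C_0R^2\sqrt{\Delta_x}\le1/10$, then $Y$ and $x+U\Lambda$ are $\theta$-close in $B(x,R)$ for some rotation $U$.*

This rigidity lets us replace all many-body terms by a function of bond lengths, with an error proportional to the defect.

**Lemma 12.** *For large $\alpha$ there are numbers $\mathcal E=3q^2+O(q^3)$ and $P=6\alpha q^2+O(\alpha q^3)$, continuous in $\alpha$, such that every finite separated set satisfies*
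$$-\log\det(L_Y)=(\mathcal E-3q^2-\log\beta)|Y|+\sum_e\big(q^{2+2u_e}+bu_e\big)+O(\alpha^2q^{8/3}\Delta),\tag{3}$$
*where $b=2\alpha q^2-P/3$ and the implied constants are absolute.*

### 4.2 Optimality of the lattice

By continuity, every $\beta>1$ close enough to 1 satisfies $\log\beta=\mathcal E+P$ for some large $\alpha$. Fix this $\alpha$ and put $p=2P/\sqrt3$.

**Lemma 13.** *Every separated $Y\subset[0,T]^2$ satisfies $\log\det(L_Y)\le p(T+2)^2-\frac14\eta^2q^2\Delta$.*

The lattice attains $pT^2-O(T)$, so a near-optimal set can afford few defects.

**Theorem 14.** *There is $\beta_0>1$ such that each $\beta\in(1,\beta_0)$ has a spacing $\lambda_\beta$ with the following property. For the kernel $\beta e^{-|x-y|^2}$ on $[0,T]^2$ and any $R,\delta>0$, all but $O(T+E)$ points of a set of gap $E$ are $(R,\delta)$-crystalline with respect to a triangular lattice of spacing $\lambda_\beta$. The implied constant depends on $\beta$, $R$ and $\delta$.*

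## 5 Conclusion

In the bulk of a large square, the Gaussian MAP set is locally a triangular lattice when the quality is just above 1, and has no large lattice patches when the quality is high. For the spherical Fermi DPP with $d\ge2$, periodicity fails in every local limit.

Our thresholds are not explicit, and intermediate qualities remain open. For a fixed Gaussian kernel we do not exclude very long periods. Nor do we exclude quasicrystals, or lattices with small aperiodic displacements.

---

# Supplementary Material

## A Proofs for Sections 2 and 3

### Proof of Lemma 1

The map $\Pi$ is the orthogonal projection onto the span of the $L(\cdot,x)$, $x\in Y$. Let $v(y)=\|L(\cdot,y)-\Pi L(\cdot,y)\|_{\mathcal H}^2$. By the Schur complement formula, deleting $x$, inserting $y$, and swapping $x$ for $y$ multiply the determinant by
$$\|\ell_x\|_{\mathcal H}^2,\qquad v(y),\qquad\ell_x(y)^2+v(y)\|\ell_x\|_{\mathcal H}^2,$$
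respectively. Each is at most 2. Also $|F(y)-\Pi F(y)|\le\sqrt{v(y)}\,\|F\|_{\mathcal H}$ by Cauchy–Schwarz. The pointwise bounds are trivial for $y\in Y$.

Starting from gap $E$, at most $E/\log2$ doubling moves are possible. Each changes at most two points, and $2/\log 2<3$. ∎

### Proof of Theorem 2

By Cramer's rule, moving $x$ to $y$ multiplies the density by $|\ell_x(y)|^2$. Hence $|\ell_x|\le1$, and Bernstein's inequality gives $|\nabla\ell_x|\le1$. Since $\ell_x$ vanishes on $Y\setminus\{x\}$, we have $|\ell_x(x+a)|\le m_a(x)$.

The trace of $f\mapsto f(\cdot+a)$ on polynomials with frequencies in $\Xi$ is $\sum_x\ell_x(x+a)$ in the Lagrange basis and $\sum_\xi e^{i\xi\cdot a}$ in the Fourier basis. Equating them proves the claim. ∎

### Proof of Lemma 3

For the Gaussian kernel, let $t\ge\log\beta$ solve $\beta=e^t(4\pi t)^{-d/2}$, and put $h=1/(2\sqrt t)$. In this unit, $s(\xi)=e^{t(1-|\xi|^2)}$. This is at least $e^{t\epsilon}$ for $|\xi|\le1-\epsilon$ and at most $e^{-t\epsilon}e^{1-|\xi|^2}$ for $|\xi|>1+\epsilon$. Since $t\epsilon\ge1/\epsilon$, condition (1) follows.

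For the Matérn kernel with inverse length scale $\lambda$, the density in unit $h$ is proportional to $\beta h^{2\nu}(\lambda^2h^2+|\xi|^2)^{-\nu-d/2}$. For large $\beta$, choose $h\le1/\lambda$ so that it equals 1 on the unit sphere. It is then at least $(2/(1+|\xi|^2))^{\nu+d/2}$ inside the sphere and at most this outside. Condition (1) follows from $\nu\epsilon\ge1/\epsilon$. ∎

### Notation

Take $z=0$. Let $PW_\rho$ be the real $L^2$ functions with spectrum in $B_\rho$. Write $\kappa_\pm(x-y)$ for the reproducing kernel of $PW_{1\pm2\epsilon}$. Then $|\kappa_\pm-\kappa|\le C\epsilon$ and $|\kappa_\pm(u)|\le C|u|^{-(d+1)/2}$.

Fix real functions $\phi$ and $\chi$ such that $\phi\in PW_1$, $|\phi|\le\phi(0)=1$, $\hat\chi=1$ on $B_2$, and
$$|\phi(u)|+|\chi(u)|+|\nabla\chi(u)|\le Ce^{-2\sqrt{|u|}}.$$
Fourier transforms of suitable compactly supported Gevrey functions of order $3/2$ have these properties. Note that $\omega(y+u)\le\omega(y)e^{\sqrt{|u|/r}}$.

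In (K), split each $f\in\mathcal H$ as $f^{\rm lo}+f^{\rm hi}$ at frequency $|\xi|=1+\epsilon$. By (1) and Cauchy–Schwarz,
$$|f^{\rm hi}|,\ |\nabla f^{\rm hi}|\le\epsilon^{d+1}\|f\|_{\mathcal H}.\tag{4}$$
In (F), put $\ell_x^{\rm lo}=\ell_x$.

### Proof of Lemma 4

In (K), suppose that $\|f\|_{\mathcal H}\le2$ and $|f|\le2$ on $\mathcal Y$. Then $|f|\le2\sqrt\beta$ everywhere, so $M=\sup|f|/\omega$ is finite. From $\nabla f^{\rm lo}=f^{\rm lo}*\nabla\chi$ and (4), we get $|\nabla f|\le C_1(M+1)\omega$ for a constant $C_1\ge1$. Set $c_0=1/(2eC_1)$.

If $|y|\le r\log^2\beta$, comparison with a nearby point of $\mathcal Y$ gives $|f(y)|\le2+\frac12(M+1)\omega(y)$. Otherwise $\omega(y)\ge\beta\ge1$, so $|f(y)|\le2\omega(y)$. Thus $M\le2+(M+1)/2$, that is, $M\le5$.

By Lemma 1, this applies to $\ell_x$ and to $(F-\Pi F)/\|F\|_{\mathcal H}$. In (F), the bounds on $\ell_x$ were shown in the proof of Theorem 2. Separation follows from the gradient bound and $\ell_x(x)-\ell_x(x')=1$. ∎

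### Proof of Lemma 5

Fix $y\in B_{(1-\epsilon)r}$ and $f\in PW_{1-2\epsilon}$ with $\|f\|_2=1$, so that $|f|\le C$. The function $F=f\cdot\phi(\epsilon(\cdot-y))$ has spectrum in $B_{1-\epsilon}$.

By Lemma 4, the ball $B(u,1)$ contains at most $C\omega(u)^d\le Ce^{\sqrt{\epsilon|u-y|}}$ points of $Y$. Therefore
$$\sum_{x\in Y\setminus X}|F(x)|\le C\int_{|u|\ge\epsilon r/2}e^{-\sqrt{\epsilon|u|}}\,du\le C\epsilon,\tag{5}$$
where we used $\epsilon^2r\ge1/\epsilon$.

In (K), $\|F\|_{\mathcal H}\le\epsilon^{d+1}$ by (1), so Lemma 4 gives $F(y)=\sum_{x\in Y}F(x)\ell_x(y)+O(\epsilon)$. In (F), the periodization of $F$ has frequencies in $\Xi$, so
$$\sum_{\gamma\in T\mathbb Z^d}F(y+\gamma)=\sum_{x\in Y}F(x)\ell_x(y).$$
The terms with $\gamma\ne0$ total $O(\epsilon)$, as in (5). In both settings, since $|\ell_x(y)|\le C$,
$$\Big|f(y)-\sum_{x\in X}\phi(\epsilon(x-y))\,\ell_x(y)\,f(x)\Big|\le C\epsilon.$$

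The coefficients do not depend on $f$. So $\kappa_-(\cdot-y)$ is within $C\epsilon$ in $L^2$ of the span of the $\kappa_-(\cdot-x)$, $x\in X$. The kernel $Q_-$ of the orthogonal projection onto this span thus satisfies $Q_-(y,y)\ge\kappa_-(0)-C\epsilon^2$. Integrate over $B_{(1-\epsilon)r}$ and use $\int Q_-(y,y)\,dy\le|X|$. ∎

### Proof of Theorem 6

*The functions $g_x$.* For $x\in X$, let $\tilde g_x=\ell_x^{\rm lo}\cdot\phi(\epsilon(\cdot-x))$. Lemma 4 and (4) give $|\tilde g_x(y)|\le Ce^{-\sqrt{\epsilon|y-x|}}$. Hence $\tilde g_x\in PW_{1+2\epsilon}$ and $\|\tilde g_x\|_2\le C\epsilon^{-d/2}$. By (4) and separation,
$$\sum_{x'\in X}\big|\tilde g_x(x')-\mathbb 1[x=x']\big|\le2\epsilon^{d+1}\sum_{x'\in X}|\phi(\epsilon(x'-x))|\le C\epsilon\le\tfrac12.$$
The matrix $(\tilde g_x(x'))$ therefore has an inverse with absolute row sums at most 2. Applying this inverse to the $\tilde g_x$ gives exact Lagrange functions for $X$.

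Project these orthogonally onto $V=\operatorname{span}\{\kappa_+(\cdot-x):x\in X\}$, which preserves their values on $X$, and call the results $g_x$. Then $\|g_x\|_2\le C\epsilon^{-d/2}$. The bounds on $g_x$ and $\nabla g_x$ follow by Cauchy–Schwarz in frequency.

*The trace.* The orthogonal projection onto $V$ has kernel $Q(y,y')=\sum_{x\in X}g_x(y)\kappa_+(y'-x)$. By the reproducing property,
$$\int Q(y+a,y)\,dy=\sum_{x\in X}g_x(x+a).$$
Let $D=B_{(1+\epsilon)r}$. Separation gives $|X|\le Cr^d$, so the part of this integral outside $D$ has absolute value at most
$$|X|\cdot C\epsilon^{-d/2}\Big(\int_{|u|\ge\epsilon r}\kappa_+(u)^2\,du\Big)^{1/2}\le Cr^d\epsilon^{-d/2}(\epsilon r)^{-1/2}=C\epsilon r^d.$$
Writing $N(y,y')=\kappa_+(y-y')-Q(y,y')$, we obtain
$$\sum_{x\in X}g_x(x+a)=\kappa_+(a)|D|-\int_DN(y+a,y)\,dy+O(\epsilon r^d).\tag{6}$$

The kernel $N$ is positive semidefinite because $V\subset PW_{1+2\epsilon}$, and $N(y,y)\le C$. At $a=0$, Equation (6) and Lemma 5 give $\int_DN(y,y)\,dy\le C\epsilon r^d$. The same bound holds over $D+a$, since $|a|\le\epsilon r$. Finally,
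$$2|N(y+a,y)|\le N(y+a,y+a)+N(y,y),$$
so the integral in (6) is $O(\epsilon r^d)$. This proves (2). ∎

### Proof of Lemma 7

If $|a|\le1$, then $\kappa(a)\ge\kappa(0)\cos1$. In general, $\kappa$ is a positive multiple of $u^{-d/2}J_{d/2}(u)$ at radius $u$. Hankel's expansion of the Bessel function gives
$$\kappa(u)=c_d\,u^{-(d+1)/2}\big(\sin\Phi(u)+O(u^{-2})\big),\qquad\Phi(u)=u-\frac{(d-1)\pi}4+\frac{d^2-1}{8u}.$$
Now
$$2\Phi(u)-\Phi(2u)=-\frac{(d-1)\pi}4+\frac{3(d^2-1)}{16u}.$$
For $d\ge2$ and $u\ge u_0(d)$, this is at distance at least $c/u$ from $\pi\mathbb Z$. Hence $2|\sin\Phi(u)|+|\sin\Phi(2u)|\ge c/u$. After enlarging $u_0$, we get $|\kappa(u)|+|\kappa(2u)|\ge cu^{-(d+3)/2}$. For $|a|>1$, one of $k=\lceil u_0\rceil$ and $k=2\lceil u_0\rceil$ therefore works. ∎

### Proof of Theorem 8

Take $k$ from Lemma 7 and put $a'=ka$, so that $|a'|\le1/\epsilon$. If $x\in X$ and $|x|\le r-|a'|-1$, every point of $Y$ within distance 1 of $x+a'$ lies in $X$. Thus $|g_x(x+a')|\le C\epsilon^{-d/2}m_{a'}(x)$.

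The other points of $X$ number at most $Cr^{d-1}/\epsilon$ and contribute $O(\epsilon r^d)$ to (2). Hence
$$C\epsilon^{-d/2}\sum_{x\in X}m_{a'}(x)\ge(|\kappa(a')|-C\epsilon)|B_r|\ge\epsilon|B_r|.\tag{7}$$
The last step holds when the constant in the hypothesis on $|a|$ is small enough.

It remains to pass from $a'$ to $a$ when $|a|>1$. Put $x_0=x$. While $i<k$ and $m_a(x_i)<1$, let $x_{i+1}$ be a point of $Y\setminus\{x_i\}$ nearest to $x_i+a$. We claim that
$$m_{ka}(x)\le\sum_{i<k}m_a(x_i),$$
where the sum runs over the terms that are defined. This is clear if the sum is at least 1. Otherwise $x_k$ is defined and $|x_k-x-ka|$ is at most the sum. Also $x_k\ne x$, because $|ka|>1$.

All the $x_i$ lie in $B_{2r}$, and $|x_i-x-ia|\le k$. By separation, each point arises from at most $C$ starting points $x$. So
$$\sum_{x\in X}m_{a'}(x)\le C\sum_{x\in Y\cap B_{2r}}m_a(x).$$
Combine this with (7) and $|Y\cap B_{2r}|\le Cr^d$. ∎

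### Proofs of Corollaries 9 and 10

Both use one observation. Suppose that $2\delta<|a|\le r/2$ and that $Y$ is $\delta$-close in $B(z,3r)$ to a set with period $a$. Then $m_a\le2\delta$ on $Y\cap B(z,2r)$.

For Corollary 10, suppose a local limit has period $a\ne0$. Fix $\epsilon$ so small that Theorem 8 covers $a$. Setting (F) or (K) holds for all large $i$. The observation then contradicts Theorem 8 when $\delta$ is small.

For Corollary 9, use units of $h$. First let $Y$ be locally optimal, and let $z\in Y$ be at distance at least $r\log^2\beta$ from the boundary. By Lemmas 4 and 5 and the pigeonhole principle, two points of $X$ are at a distance in $[c,C]$, with constants independent of $\epsilon$. If $z$ is $(3r,\delta)$-crystalline with $\delta$ small, its lattice therefore has a vector of length in $[c/2,2C]$.

Fix $\epsilon$ so that Theorem 8 covers these lengths. Take $\beta_1=\exp(\epsilon^{-2})$, $R=3r$ and $\delta$ small. The observation shows that $z$ is not crystalline.

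Finally, $\|\ell_x\|_{\mathcal H}^2\le2$ forces a minimum distance in $Y$ depending only on $\beta$ and $d$. So only $O(T^{d-1})$ points are near the boundary. By Lemma 1, a set of gap $E$ differs from a locally optimal set in at most $3E$ points, and these affect $O(E)$ neighborhoods. ∎

## B Proofs for Section 4

Here $C$ and $K$ denote absolute constants that may increase from line to line.

### Proof of Lemma 11

Since $\Delta_x<1$, all points of $Y\cap B(x,R+3)$ are regular. Consider $y\in Y\cap B(x,R+3/2)$. By separation, the angles between its consecutive bonds are at least $60^\circ-O(\eta)$. They sum to $360^\circ$, so each is $60^\circ+O(\eta)$, and consecutive neighbors are bonded.

All six triangles at $y$ thus have sides $1+O(\sqrt{\Delta_x})$. The neighbors of $y$ are therefore within $O(\sqrt{\Delta_x})$ of a regular unit hexagon centered at $y$. The hexagons of two bonded points share a bond, so their orientations differ by $O(\sqrt{\Delta_x})$.

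Let $U$ be the orientation at $x$. Any $v\in\Lambda\cap B_{R+1}$ is reached from 0 by a lattice path of $O(R)$ steps inside $B_{R+1}$. Follow the corresponding bonds from $x$. After $i$ steps, the orientation error is $O(i\sqrt{\Delta_x})$ and the position error is $O(i^2\sqrt{\Delta_x})$. We obtain $x_v\in Y$ with $|x_v-x-Uv|\le\theta$.

Conversely, each point of $Y\cap B(x,R)$ is within $1/\sqrt3+\theta<\sqrt{1-\eta}$ of some $x_v$, and so equals it. ∎

### Proof of Lemma 12

*Expansion in walks.* Write $L_Y=\beta(I+W)$. Choose $\alpha_0$ so that $\sum_{y\ne x}e^{-\alpha_0|x-y|^2}\le1/2$ in every separated set. For $\alpha\ge\alpha_0$,
$$-\log\det(I+W)=\sum_{m\ge2}\frac{(-1)^m}m\operatorname{tr}W^m.$$
This is a sum over closed walks whose consecutive points are distinct. A walk with $m$ steps contributes $(-1)^mq^S/m$, where $S$ is the sum of its squared step lengths.

A walk has *class $n$* if $n-\frac13\le S<n+\frac23$. Let $H_n(x)$ be the contribution of the class-$n$ walks starting at $x$. The sum of $e^{-\alpha_0S}$ over all walks from $x$ is at most 1. So there are at most $K^n$ walks of class $n$ from $x$, and $|H_n(x)|\le K^nq^{n-1/3}$.

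Class 2 consists of round trips along bonds, so $\sum_xH_2(x)=\sum_eq^{2+2u_e}$. On $\Lambda$, every $S$ is an integer, so $H_n=c_nq^n$ with $c_2=3$ and $|c_n|\le K^n$. Define
$$\mathcal E=\sum_{n\ge2}c_nq^n,\qquad P=\alpha\sum_{n\ge2}nc_nq^n.$$
Equation (3) follows by summing over $n\ge3$ the estimate
$$\sum_xH_n(x)=c_nq^n\Big(|Y|-\frac{\alpha n}3\sum_eu_e\Big)+O(\alpha^2K^nq^{n-1/3}\Delta),\tag{8}$$
which we now prove.

*Linearization.* Apply Lemma 11 with $R=3n$, and call $x$ *good* if $\theta\le1/(100n)$. Since $\sum_x\Delta_x\le Cn^2\Delta$, at most $K^n\Delta$ points are not good. Their contributions fit in the error term of (8).

For good $x$, write $x_v=x+U(v+\zeta_v)$ with $|\zeta_v|\le\theta$. A class-$n$ walk has length at most $2n$ and at most $2n$ steps. Moving its points by $\theta$ therefore changes $S$ by less than $1/3$. So the class-$n$ walks from $x$ correspond bijectively to the lattice walks from 0 with $S=n$. Moreover,
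$$|x_v-x_w|^2=|v-w|^2+\lambda_{vw}(\zeta)+O(\theta^2),\qquad\lambda_{vw}(\zeta)=2(v-w)\cdot(\zeta_v-\zeta_w).$$
Taylor's formula gives
$$H_n(x)=c_nq^n-\alpha q^n\mathcal L(\zeta)+O(\alpha^2K^nq^{n-1/3}\Delta_x).\tag{9}$$
Here $\mathcal L$ is the sum, over those lattice walks, of $(-1)^m/m$ times the sum of $\lambda_{vw}$ over the steps.

*Reduction to edges.* These walks lie in the hexagonal patch $G$ of lattice points at graph distance at most $n$ from 0. Let $\lambda^*=\max_e|\lambda_e(\zeta)|$, taken over the unit edges of $G$. On each unit triangle, $\zeta$ is within $C\lambda^*$ of an infinitesimal rigid motion. Chaining through $O(n)$ adjacent triangles shows that $\zeta$ is within $Cn^2\lambda^*$ of a single such motion on all of $G$.

Every $\lambda_{vw}$ vanishes on infinitesimal rigid motions, so $|\mathcal L(\zeta)|\le K^n\lambda^*$ for every $\zeta$. By Hahn–Banach, $\mathcal L=\sum_eb_e\lambda_e$ with $\sum_e|b_e|\le K^n$. The functional $\mathcal L$ is invariant under the symmetries of $G$, so by averaging we may take the $b_e$ invariant too.

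Substituting $\zeta_v=v/2$ gives $\sum_eb_e=nc_n$. Each of the three edge directions therefore has total coefficient $nc_n/3$. In (9), we may replace each $\lambda_e(\zeta)$ by the value $u$ of the corresponding bond of $Y$, within the stated error.

*Summation.* Sum (9) over good $x$. Consider a bond $f$ with an endpoint $y$ such that all points of $Y\cap B(y,2n)$ are good. Every good $x$ whose patch contains $f$ lies, with its patch, in the labeled neighborhood of $y$. Both labelings preserve adjacency, so they differ by a lattice isometry.

The total coefficient of $u_f$ in $\sum_x\mathcal L$ is thus the sum of $b_e$ over one direction, namely $nc_n/3$. There are at most $K^n\Delta$ other bonds, each with $|u_f|\le1$ and coefficient at most $K^n$ in absolute value. This proves (8). ∎

### Proof of Lemma 13

Let $A(u)$ be the area of overlap of two discs of radius $1/\sqrt3$ whose centers have squared distance $1+u$. Then
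$$A(0)=\tfrac13\Big(\tfrac\pi3-\tfrac{\sqrt3}2\Big),\qquad A(\tfrac13)=0,\qquad A'(u)=-\Big(\frac1{3(1+u)}-\frac14\Big)^{1/2},$$
and $A$ is convex. Place such a disc at each point of $Y$. Inclusion–exclusion gives $(T+2)^2\ge\frac\pi3|Y|-\sum_eA(u_e)$.

Put $g(u)=q^{2+2u}+bu-pA(u)$. Our choices of $b$ and $p$ give $g'(0)=0$ and $3g(0)=3q^2+P-p\pi/3$. Adding $p$ times the area inequality to (3) yields
$$p(T+2)^2-\log\det(L_Y)\ge\frac12\sum_x\Big[\sum_{e\ni x}g(u_e)-6g(0)\Big]-C\alpha^2q^{8/3}\Delta.$$
Since $\alpha^2q^{8/3}=o(q^2)$, it suffices to show that each bracket is at least $\eta^2q^2\tau(x)$.

*At most six bonds.* Write $\psi(v)=e^{-v}-1+v$ and $D(u)=A(u)-A(0)-A'(0)u$. Then
$$g(u)-g(0)=q^2\psi(2\alpha u)-pD(u),$$
and $6\alpha q^2\le p\le7\alpha q^2$ for large $\alpha$.

- For $-\eta\le u\le1/\alpha$, we have $\psi(2\alpha u)\ge\alpha^2u^2$ and $D(u)\le Cu^2$.
- For $1/\alpha\le u\le1/3$, we have $\psi(2\alpha u)\ge\alpha u$, and convexity gives $D(u)\le3uD(1/3)\le0.11u$.

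In both ranges $g(u)-g(0)\ge q^2u^2$. Also $-g(0)=pA(0)-q^2\ge q^2$, so each missing bond adds at least $q^2$ to the bracket. The bound follows.

*At least seven bonds.* Two bonds at $x$ of lengths $\rho$ and $\rho'$ make an angle whose cosine is at most $(\rho^2+\rho'^2-1+\eta)/(2\rho\rho')$. This expression increases in both lengths. For small $\eta$, the angle therefore exceeds $51.3^\circ$, and it exceeds $52.6^\circ$ if $\rho^2\le1.2$.

Both $8(51.3)$ and $5(51.3)+2(52.6)$ exceed 360. So there are exactly seven bonds, all with $u_e>0.2$. Convexity gives $A(u_e)\le0.4A(0)$. The bracket is then at least $3.2\,pA(0)-O(q^2)\ge q^2$. ∎

### Proof of Theorem 14

Work in the rescaled units, and let implied constants depend on $\beta$, $R$ and $\delta$. We may assume $R\ge1$.

If two points have squared distance below $1-\eta$, deleting one raises the log-determinant by at least
$$-\log(1-q^{2-2\eta})-\log\beta\ge q^2,$$
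since $\log\beta=O(\alpha q^2)$ with an absolute constant. After at most $E/q^2$ deletions, we reach a separated set $Y'$ of gap at most $E$.

The set $\Lambda\cap[0,T]^2$ has $2T^2/\sqrt3+O(T)$ points and defect $O(T)$. By (3), its log-determinant is $pT^2+O(T)$. Lemma 13 then gives $\Delta=O(T+E)$ for $Y'$.

Since $\sum_x\Delta_x=O(\Delta)$, all but $O(T+E)$ points of $Y'$ have $C_0R^2\sqrt{\Delta_x}\le\min\{\delta,1/10\}$. By Lemma 11, these points are $(R,\delta)$-crystalline with respect to a rotation of $\Lambda$. Restoring the deleted points affects only $O(E)$ neighborhoods. In the original units, the spacing is $\lambda_\beta=\sqrt\alpha$. ∎
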